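# Sparsity and Sign Patterns That Exclude Cycling of the Semismooth Newton Method for Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** *The primal-dual active set algorithm (PDASA) is the undamped semismooth Newton method for bound-constrained quadratic problems. It can cycle even if the Hessian is symmetric positive definite. We determine all sparsity and sign patterns of such Hessians that rule this out. The basis is a termination theorem for H-matrices with positive diagonal, symmetric or not: from any initial guess, the PDASA finds the solution within $N+1$ iterations, where $N$ is the number of finite bounds. Variables may have two bounds, provided that the parameter $c$ of the method is at least as large as their diagonal entries. For symmetric positive definite $n\times n$ Hessians and upper bounds, we then prove a trichotomy. Balanced sign patterns need at most $N+1$ iterations, one explicit exceptional family needs at most $n^3$, and every other pattern admits a cycle of length three. In particular, a sparsity graph excludes cycling if and only if it is a forest.*

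**Keywords:** semismooth Newton method, primal-dual active set method, global convergence, H-matrix, signed graph

## 1 Introduction

Quadratic problems with simple bounds arise from obstacle problems, from optimal control and as subproblems of nonlinear solvers. We study

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad \tfrac12(x,Ax)-(b,x)\qquad\text{subject to}\quad \ell\le x\le u, \tag{QP}
$$

where $A$ is symmetric positive definite and $-\infty\le \ell_i<u_i\le\infty$. Throughout, $N\le 2n$ denotes the number of finite bounds. We speak of *upper bounds only* if $\ell_i=-\infty$ for all $i$. For any $c>0$, the optimality conditions are equivalent to

$$
Ax+\mu=b,\qquad \mu=\max\bigl(0,\mu+c(x-u)\bigr)+\min\bigl(0,\mu+c(x-\ell)\bigr). \tag{1.1}
$$

This system also makes sense for nonsymmetric $A$. The semismooth Newton method for (1.1) is the primal-dual active set algorithm (PDASA) [6], which for unilateral bounds is also known as the Newton-min algorithm.

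For unilateral bounds, the PDASA converges globally if $A$ is an M-matrix, is a small perturbation of one, or satisfies certain norm conditions [6, 11]. For M-matrices the number of iterations is at most linear in $n$ [9]. Bilateral bounds are less well understood. Sufficient conditions are given in [8], modified or nested algorithms for M-matrices are analyzed in [10, 3], and [7, Section 5.5] explains why the argument of [11] does not carry over.

In general the method can cycle [1, 4]. Rickmann, Herberg and Herzog [18] examined the smallest cases. They gave a new proof of the global convergence for $n=2$ found in [1], exhibited cycles for $n=3$, and concluded that the global theory is incomplete even for unilateral bounds.

Both the M-matrix theorem and the two-dimensional theorem guarantee convergence for all positive definite matrices with a given *pattern*, whatever the size of the entries. We find all patterns with this property. It turns out that dimension three matters because it is the first dimension in which the graph of $A$ can contain a circuit. Our main results are the following.

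- If $A$ is an H-matrix with positive diagonal, and $c\ge a_{ii}$ for each variable with two finite bounds, then the PDASA terminates within $N+1$ iterations (Theorem 4.1). This covers strictly diagonally dominant matrices with positive diagonal, symmetric positive definite tridiagonal matrices, and double obstacle problems with an M-matrix.
- For symmetric positive definite $A$ and upper bounds only, we classify the sign patterns and sparsity graphs that exclude cycling (Theorem 5.3 and Corollary 5.4). Whenever a pattern excludes cycling, the number of iterations is polynomial in $n$. Corollary 5.5 gives the classification for general bounds and $c\ge\max_i a_{ii}$.

Section 2 introduces the matrix classes. Section 3 states the algorithm and discusses the closest earlier results. Section 4 proves the termination theorem and applies the same idea to nonlinear equations. Section 5 contains the classification.

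## 2 Matrix Classes

Inequalities between vectors or matrices are understood entrywise, as is the absolute value $|K|$ of a matrix. We write $A_{IJ}$ for a submatrix and $e_i$ for a unit vector.

### 2.1 M-Matrices and H-Matrices

A matrix $M$ with nonpositive off-diagonal entries is an *M-matrix* if it is nonsingular and $M^{-1}\ge0$. We use the following standard facts [2, Chapter 6]. A matrix $M$ with nonpositive off-diagonal entries is an M-matrix if and only if $Mv>0$ for some $v>0$. In the symmetric case, this is equivalent to positive definiteness. Principal submatrices of M-matrices are M-matrices, and an irreducible M-matrix has a strictly positive inverse.

Every M-matrix satisfies the maximum principle

$$
\bigl(v_i\ge0\ \text{ or }\ (Mv)_i\ge0\quad\text{for each }i\bigr)\quad\Longrightarrow\quad v\ge0. \tag{2.1}
$$

Indeed, on $J=\{i\mid v_i<0\}$ we have $M_{JJ}v_J\ge0$, so $J$ must be empty.

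**Definition 2.1.** *The* comparison matrix *$\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We call $A$ an* $H_+$-matrix *if its diagonal is positive and $\langle A\rangle$ is an M-matrix.*

Equivalently, $A$ has a positive diagonal and becomes strictly diagonally dominant by rows after a positive scaling of its columns. Hence $H_+$-matrices are nonsingular. The class is closed under taking principal submatrices and under adding nonnegative diagonal matrices.

**Example 2.2.** Let $M$ be an M-matrix, and suppose that $M^{-1}|K|$ has spectral radius less than one. A Neumann series shows that $M-|K|$ is an M-matrix. Therefore $M+K$ has a positive diagonal, and $\langle M+K\rangle\ge M-|K|$ shows that it is an $H_+$-matrix.

### 2.2 Sign Patterns

A *sign pattern* $\Sigma$ is a simple graph on $\{1,\dots,n\}$ whose edges are marked positive or negative. We denote by $\mathscr P(\Sigma)$ the set of symmetric positive definite matrices whose off-diagonal entries are positive on positive edges, negative on negative edges, and zero elsewhere.

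We reserve the word "cycle" for the algorithm and call a cycle in a graph a *circuit*. A path or circuit is *odd* if it contains an odd number of positive edges, and *even* otherwise.

**Definition 2.3.** *A sign pattern is* balanced *if it has no odd circuit. A connected sign pattern is of* triangle type *if it has exactly three positive edges, these form a triangle, and deleting them leaves three connected components.*

The first notion is Harary's [5], applied to $-A$. Every forest is balanced, whatever its signs. A pattern of triangle type is a positive triangle with a separate, possibly trivial, negative graph attached to each corner.

**Lemma 2.4.** *If $\Sigma$ is balanced, then every $A\in\mathscr P(\Sigma)$ is an $H_+$-matrix.*

*Proof.* This is the classical switching argument. Fix a root in each component. Put $\sigma_i=1$ if the paths from the root to $i$ are even, and $\sigma_i=-1$ if they are odd. Balance makes this well defined. With $S=\operatorname{diag}(\sigma)$ we have $\langle A\rangle=SAS$. This matrix is positive definite and thus an M-matrix. □

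## 3 Semismooth Newton Method

Newton's method for (1.1) takes the following form [6, 8].

**Algorithm 1** PDASA

**Input:** $x^{(0)},\mu^{(0)}\in\mathbb R^n$ and $c>0$. For $k=0,1,2,\dots$:

1. Set
$$
\mathscr A_+^{(k)}=\{i\mid \mu_i^{(k)}+c(x_i^{(k)}-u_i)>0\},\qquad
\mathscr A_-^{(k)}=\{i\mid \mu_i^{(k)}+c(x_i^{(k)}-\ell_i)<0\},
$$
and let $\mathscr I^{(k)}$ consist of the remaining indices.
2. Solve $Ax^{(k+1)}+\mu^{(k+1)}=b$ together with
$$
x^{(k+1)}=u\ \text{ on }\mathscr A_+^{(k)},\qquad x^{(k+1)}=\ell\ \text{ on }\mathscr A_-^{(k)},\qquad \mu^{(k+1)}=0\ \text{ on }\mathscr I^{(k)}.
$$

Infinite bounds are never active. Step 2 is uniquely solvable if $A$ is positive definite or an $H_+$-matrix. Since there are finitely many partitions, the iterates take only finitely many values.

An iterate solves (1.1) if and only if it equals its successor. We regard the sequence as infinite, and we say that the PDASA *terminates within $k$ iterations* if $(x^{(k)},\mu^{(k)})$ solves (1.1). Thus $k$ counts linear systems.

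For upper bounds only, we write $\mathscr A^{(k)}=\mathscr A_+^{(k)}$. For $k\ge1$, each index then satisfies $x_i^{(k)}=u_i$ or $\mu_i^{(k)}=0$. Consequently, $c$ affects only the first active set, and

$$
d:=x^{(k)}-x^{(k+1)}\quad\text{satisfies}\quad d\ge0\ \text{ on }\mathscr A^{(k)},\qquad Ad\ge0\ \text{ on }\mathscr I^{(k)}\qquad(k\ge1); \tag{3.1}
$$

compare [18, (3.1)]. For an M-matrix, (2.1) and (3.1) show that the iterates decrease, which is the basis of the classical theory. Positive off-diagonal entries or additional lower bounds destroy this monotonicity.

Three earlier lines of work are close to our termination theorem.

- Parametric pivoting algorithms solve complementarity problems with $H_+$-matrices, and related box-constrained problems, with a linear number of pivots [15, 16]. These algorithms differ from the PDASA and use a specially constructed *$n$-step vector*.
- For unilateral bounds, the mere finiteness of the PDASA for $H_+$-matrices can be pieced together from known facts. Such matrices are hidden Minkowski matrices [14, 15]. A linear change of variables therefore turns the PDASA into Howard's policy iteration with monotone matrices, which does not cycle [3]. This reasoning gives no bound linear in $n$ and does not cover bilateral bounds.
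- For absolute value equations, termination of Newton's method within $n+1$ steps is shown in [12] by fixing one sign after another. The hypotheses there are norm and structure conditions on a matrix that corresponds to a Cayley transform of $A$.

## 4 Oscillation Analysis

We replace monotonicity by an estimate for the range of values that each coordinate takes during the whole remaining iteration.

### 4.1 Termination for H-Matrices

**Theorem 4.1.** *Suppose that $A$ is an $H_+$-matrix, not necessarily symmetric, and that*

$$
c\ge a_{ii}\quad\text{for every $i$ for which both $\ell_i$ and $u_i$ are finite.} \tag{4.1}
$$

*Then, for every $b$ and every initial guess, the PDASA terminates within $N+1$ iterations.*

Condition (4.1) is void for unilateral bounds. By Example 2.2 and Lemma 2.4, the theorem contains global convergence for M-matrices, for their small perturbations, and for symmetric positive definite matrices of order two [18, Theorems 3.1, 3.3 and 4.3].

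We prepare the proof with two lemmas, both under the assumptions of the theorem. For $k\ge1$ define

$$
z_i^{(k)}:=x_i^{(k)}+\frac{\mu_i^{(k)}}{a_{ii}}=\frac1{a_{ii}}\Bigl(b_i-\sum_{j\ne i}a_{ij}x_j^{(k)}\Bigr). \tag{4.2}
$$

**Lemma 4.2.** *For $k\ge1$ the following holds.*

*(i) If $i\in\mathscr A_+^{(k)}$, then $z_i^{(k)}>u_i$. If $i\in\mathscr A_-^{(k)}$, then $z_i^{(k)}<\ell_i$.*

*(ii) If $z_i^{(k)}>u_i$ and $i\notin\mathscr A_-^{(k-1)}$, then $i\in\mathscr A_+^{(k)}$. If $z_i^{(k)}<\ell_i$ and $i\notin\mathscr A_+^{(k-1)}$, then $i\in\mathscr A_-^{(k)}$.*

*Proof.* By symmetry it suffices to treat the upper bound. If $i\notin\mathscr A_-^{(k-1)}$, then $\mu_i^{(k)}=0$ or $x_i^{(k)}=u_i$. In either case, $z_i^{(k)}-u_i$ and $\mu_i^{(k)}+c(x_i^{(k)}-u_i)$ have the same sign. This proves (ii), and it proves (i) unless $i\in\mathscr A_-^{(k-1)}\cap\mathscr A_+^{(k)}$.

In that remaining case both bounds are finite and $x_i^{(k)}=\ell_i<u_i$. Hence (4.1) gives

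$$
a_{ii}(z_i^{(k)}-u_i)=\mu_i^{(k)}+a_{ii}(x_i^{(k)}-u_i)\ge\mu_i^{(k)}+c(x_i^{(k)}-u_i)>0.\qquad\square
$$

We say that the upper bound of index $i$ *settles at $k\ge1$* if the membership of $i$ in $\mathscr A_+^{(m)}$ is the same for all $m\ge k$ but different for $m=k-1$. The definition for the lower bound uses $\mathscr A_-^{(m)}$. A finite bound settles at most once, and an infinite bound never does.

For a real sequence with finitely many values, we write

$$
\operatorname{osc}_k(y):=\max_{m\ge k}y^{(m)}-\min_{m\ge k}y^{(m)}.
$$

**Lemma 4.3.** *If neither bound of index $i$ settles at $k\ge1$, then $\operatorname{osc}_k(x_i)\le\operatorname{osc}_k(z_i)$.*

*Proof.* Let $Z$ be the smallest interval containing all $z_i^{(m)}$ with $m\ge k$. The claim is clear if $x_i^{(j)}\in Z$ for all $j\ge k$. So suppose that $x_i^{(j)}\notin Z$ for some $j\ge k$. Then $i\notin\mathscr I^{(j-1)}$, since otherwise $x_i^{(j)}=z_i^{(j)}$. By symmetry we may assume $i\in\mathscr A_+^{(j-1)}$, so that $u_i\notin Z$.

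Suppose that $Z$ lies below $u_i$. By Lemma 4.2 (i), $i\notin\mathscr A_+^{(m)}$ for all $m\ge k$. Then $j=k$, and the upper bound settles at $k$, which is excluded.

Hence $Z$ lies above $u_i$. By Lemma 4.2 (i), $i\notin\mathscr A_-^{(m)}$ for all $m\ge k$. Since the lower bound does not settle at $k$, this also holds for $m=k-1$. Lemma 4.2 (ii) now gives $i\in\mathscr A_+^{(m)}$ for all $m\ge k$. Since the upper bound does not settle at $k$, this holds for $m=k-1$ as well. Thus $x_i^{(m)}=u_i$ for all $m\ge k$, and $\operatorname{osc}_k(x_i)=0$. □

*Proof of Theorem 4.1.* There are $N$ finite bounds, so there is some $k\in\{1,\dots,N+1\}$ at which no bound settles. Put $\omega_i=\operatorname{osc}_k(x_i)\ge0$. Lemma 4.3 and (4.2) yield

$$
a_{ii}\,\omega_i\le a_{ii}\operatorname{osc}_k(z_i)\le\sum_{j\ne i}|a_{ij}|\,\omega_j\qquad\text{for all }i.
$$

This says that $\langle A\rangle\omega\le0$. Since $\langle A\rangle^{-1}\ge0$, we obtain $\omega=0$. Therefore $x^{(k)}=x^{(k+1)}$ and $\mu^{(k)}=\mu^{(k+1)}$, so the $k$-th iterate solves (1.1). □

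Neither the iteration bound nor the constant in (4.1) can be improved in general.

**Example 4.4.** Let $A=\operatorname{tridiag}(-1,2,-1)$, $u=0$ and $b=\delta(1,\dots,1)^{\mathrm T}-e_1$, with upper bounds only. Start with all indices active. If the inactive set is $\{1,\dots,j\}$ with $0\le j<n$, then Step 2 gives

$$
x_i=-\frac{j+1-i}{j+1}+O(\delta)\quad(i\le j),\qquad \mu_{j+1}=-\frac1{j+1}+O(\delta),\qquad \mu_i=\delta\quad(i>j+1).
$$

For small $\delta>0$, exactly one index is released in each iteration, and $n+1=N+1$ iterations are needed. This is the peeling effect studied in [17].

**Example 4.5.** Let $0<t<1$ and

$$
A=\begin{pmatrix}1&-t\\-t&1\end{pmatrix},\qquad b=0,\qquad u=-\ell=\begin{pmatrix}1\\1\end{pmatrix}.
$$

At $x=\pm(1,-1)^{\mathrm T}$ we have $\mu=-(1+t)x$. If $c<(1+t)/2$, the PDASA alternates between these two points. Hence (4.1) cannot be replaced by $c\ge\vartheta a_{ii}$ for any fixed $\vartheta<1$.

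### 4.2 Nonlinear Equations

The same idea applies to

$$
F(x):=Ax+\bigl(g_i(x_i)\bigr)_{i=1}^n-b=0,
$$

where each $g_i\colon\mathbb R\to\mathbb R$ is continuous and nondecreasing. Let $G_i\colon\mathbb R\to[0,\infty)$ be locally bounded. Typically, $G_i$ is the derivative of $g_i$ or a slanting function for it. The Newton iteration is

$$
\bigl(A+\operatorname{diag}(G_i(x_i^{(k)}))\bigr)\,(x^{(k+1)}-x^{(k)})=-F(x^{(k)}). \tag{4.3}
$$

The classical global theorem for this equation assumes an M-matrix and convex $g_i$ [13, Section 13.3]. Both assumptions can be relaxed. This subsection is not needed for Section 5.

**Theorem 4.6.** *Let $g_i$ and $G_i$ be as above. Suppose that $A$ is an $H_+$-matrix and that*

$$
g_i(q)-g_i(p)\le\bigl(G_i(p)+G_i(q)\bigr)(q-p)\qquad\text{for all $p<q$ and all $i$.} \tag{4.4}
$$

*Then (4.3) converges to the unique zero of $F$ from every initial guess. Conversely, if a pair $(g_i,G_i)$ violates (4.4), then (4.3) has a cycle of length two for some scalar equation $ax+g_i(x)=b$ with $a>0$.*

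Condition (4.4) holds for nondecreasing convex or concave functions with their sub- or supergradients, and for sums of these. It also holds with $G_i=g_i'$ if $g_i'$ is convex, as for $\sinh t$ and $t^3$.

*Proof.* Fix $i$ and write $T_p(y)=g_i(p)+G_i(p)(y-p)$. For $p,q\in[y_-,y_+]$ we have

$$
T_p(y_+)\ge T_q(y_-). \tag{4.5}
$$

For $p\ge q$ this follows from monotonicity. For $p<q$ it follows from (4.4), because $y_+-p$ and $q-y_-$ are both at least $q-p$. The iterates satisfy

$$
(Ax^{(k)})_i=b_i-T_{x_i^{(k-1)}}(x_i^{(k)})\quad(k\ge1),\qquad (Ax^{(0)})_i=b_i-T_{x_i^{(0)}}(x_i^{(0)})+F_i(x^{(0)}).
$$

Let $\omega_j$ be the oscillation of the $j$-th coordinate over the iterations $0,\dots,m$. Choose $k$ and $l$ in this range at which $x_i$ is maximal and minimal, respectively. By (4.5),

$$
(\langle A\rangle\omega)_i\le\bigl(A(x^{(k)}-x^{(l)})\bigr)_i\le|F_i(x^{(0)})|.
$$

Thus $\omega\le\langle A\rangle^{-1}|F(x^{(0)})|$ for every $m$. The iterates are therefore bounded, and all $G_i(x_i^{(k)})$ are bounded by some $L$.

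Let $\overline x$ and $\underline x$ be the componentwise upper and lower limits of the iterates, and let $\varepsilon>0$. All late iterates lie componentwise in $[\underline x-\varepsilon,\overline x+\varepsilon]$. Choose late $k$ and $l$ with $x_i^{(k)}\ge\overline x_i-\varepsilon$ and $x_i^{(l)}\le\underline x_i+\varepsilon$. Applying (4.5) on the enlarged interval gives $(A(x^{(k)}-x^{(l)}))_i\le4L\varepsilon$. As $\varepsilon\to0$, we obtain $\langle A\rangle(\overline x-\underline x)\le0$. So the iterates converge, and by (4.3) their limit is a zero of $F$. The zero is unique because $F(x)-F(y)=(A+D)(x-y)$ for some diagonal $D\ge0$.

If (4.4) fails at $p<q$, put

$$
a=\frac{g_i(q)-g_i(p)}{q-p}-G_i(p)-G_i(q)>0
$$

and choose $b$ such that $F(p)=-(a+G_i(p))(q-p)$. Then $F(q)=(a+G_i(q))(q-p)$, so (4.3) alternates between $p$ and $q$. □

## 5 Cycle Analysis

We now return to (QP) and determine what happens for unbalanced patterns. Except in Corollary 5.5 and its proof, we consider upper bounds only.

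There are two unbalanced triangles, and they behave differently. In both examples below, $u=0$. The tables list an active set, the vector $x+\mu$ computed from it, and the next active set. No entry of $x+\mu$ vanishes, so all transitions persist under small perturbations of the data.

**Example 5.1** (One positive edge). Shifting the bound in [18, Example 4.8] to zero gives

$$
\hat A=\begin{pmatrix}11&-4&9\\-4&10&-7\\9&-7&9\end{pmatrix},\qquad \hat b=\begin{pmatrix}7\\-38\\26\end{pmatrix}.
$$

The leading principal minors are $11$, $94$ and $1$. The PDASA has the following cycle.

| active set | $x+\mu$ | next active set |
|---|---|---|
| $\emptyset$ | $(-299,\ 193,\ 452)$ | $\{2,3\}$ |
| $\{2,3\}$ | $(7,\ -390,\ 223)/11$ | $\{1,3\}$ |
| $\{1,3\}$ | $(-41,\ -19,\ -3)/5$ | $\emptyset$ |

**Example 5.2** (Three positive edges). Let

$$
A=\begin{pmatrix}7&7&7\\7&12&5\\7&5&8\end{pmatrix},\qquad b=-\begin{pmatrix}7\\1\\9\end{pmatrix}.
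$$

The leading principal minors are $7$, $35$ and $7$. The following run terminates, but it needs $5=N+2$ iterations.

| active set | $x+\mu$ | next active set |
|---|---|---|
| $\{1,2,3\}$ | $(-7,\ -1,\ -9)$ | $\emptyset$ |
| $\emptyset$ | $(-5,\ 2,\ 2)$ | $\{2,3\}$ |
| $\{2,3\}$ | $(-1,\ 6,\ -2)$ | $\{2\}$ |
| $\{2\}$ | $(1,\ 2,\ -2)$ | $\{1,2\}$ |
| $\{1,2\}$ | $(7,\ 37,\ -9)/8$ | $\{1,2\}$ |

**Theorem 5.3** (Classification). *Let $\Sigma$ be a sign pattern on $n$ indices. Consider (QP) with upper bounds only and any $c>0$.*

*(i) If $\Sigma$ is balanced, then the PDASA terminates within $N+1$ iterations for all $A\in\mathscr P(\Sigma)$, all $b$ and $u$, and all initial guesses.*

*(ii) Suppose that $\Sigma$ is not balanced, but each connected component is balanced or of triangle type. Then the PDASA terminates within $n^3$ iterations for all such data. For some such data it needs $N+2$ iterations.*

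*(iii) In every other case, there are $A\in\mathscr P(\Sigma)$ and $b,u\in\mathbb R^n$ for which the PDASA has a cycle of length three. This cycle persists under small perturbations of the data.*

**Corollary 5.4.** *For upper bounds only, the PDASA converges for all symmetric positive definite matrices with a given sparsity graph, all $b$ and $u$, and all initial guesses if and only if the graph is a forest. In that case it needs at most $n+1$ iterations and $O(n^2)$ arithmetic operations.*

**Corollary 5.5.** *The PDASA converges for all $A\in\mathscr P(\Sigma)$, all $b$, all bounds $\ell<u$, all $c\ge\max_i a_{ii}$ and all initial guesses if and only if $\Sigma$ is balanced. In that case it needs at most $2n+1$ iterations.*

We treat the triangle type in Section 5.1, construct the cycles in Section 5.2, and combine the results in Section 5.3.

### 5.1 Patterns of Triangle Type

We will show that one of the three negative parts behaves like an M-matrix problem whose right-hand side increases during the iteration. We therefore analyze this situation first.

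**Lemma 5.6.** *Let $M$ be a symmetric M-matrix of order $m$, and let $r^{(k)}=r+t_ke_1$ with $t_1\le t_2\le\cdots$. Run the PDASA with upper bounds only, but let the $k$-th iterate satisfy $Mx^{(k)}+\mu^{(k)}=r^{(k)}$. Then $\mathscr A^{(k)}\ne\mathscr A^{(k-1)}$ for at most $(m+1)^2$ values of $k\ge1$.*

*Proof.* Let $(\bar x^{(k)},\bar\mu^{(k)})$ be the exact solution of the problem with data $M$, $r^{(k)}$, $u$. Put

$$
C_k=\{i\mid\bar\mu_i^{(k)}>0\},\qquad w^{(k)}=x^{(k)}-\bar x^{(k)},
$$

so that $Mw^{(k)}=\bar\mu^{(k)}-\mu^{(k)}$.

*Step 1: $C_k\subseteq C_{k+1}$.* The vector $v=\bar x^{(k+1)}-\bar x^{(k)}$ satisfies

$$
Mv=r^{(k+1)}-r^{(k)}+\bar\mu^{(k)}-\bar\mu^{(k+1)}.
$$

We have $v\ge0$ on $C_{k+1}$ and $Mv\ge0$ elsewhere, so $v\ge0$ by (2.1). For $i\in C_k$ we have $\bar x_i^{(k)}=u_i$, hence $v_i=0$ and $(Mv)_i\le0$. This gives $\bar\mu_i^{(k+1)}\ge\bar\mu_i^{(k)}>0$.

*Step 2: $C_k\subseteq\mathscr A^{(k)}$.* We have $w^{(k)}\ge0$ on $\mathscr A^{(k-1)}$ and $Mw^{(k)}\ge0$ elsewhere, so $w^{(k)}\ge0$. Let $i\in C_k$. If $w_i^{(k)}>0$, then $x_i^{(k)}>u_i$ and $\mu_i^{(k)}=0$. If $w_i^{(k)}=0$, then $x_i^{(k)}=u_i$ and $(Mw^{(k)})_i\le0$, so $\mu_i^{(k)}\ge\bar\mu_i^{(k)}>0$. In both cases $i\in\mathscr A^{(k)}$.

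*Step 3: a fixed ordering.* A *phase* is a maximal interval of iterations $k\ge1$ on which $C_k$ is constant. By Step 1 there are at most $m+1$ phases. Consider one, with first iteration $k_0$ and $C_k=C$. Let $U$ be a connected component of the graph of $M$ after deleting $C$. Throughout the phase,

$$
M_{UU}\bar x_U^{(k)}=r_U^{(k)}-M_{UC}u_C.
$$

Put $h=M_{UU}^{-1}e_j$, where $j=1$ if $1\in U$, and $j\in U$ is arbitrary otherwise. Then $h>0$ and $M_{UU}h\ge0$. During the phase, $\bar x_U^{(k)}$ changes only by multiples of $h$. Therefore the ordering of the numbers

$$
\eta_i^{(k)}=\frac{u_i-\bar x_i^{(k)}}{h_i}\in[0,\infty],\qquad i\in U,
$$

does not depend on $k$ within the phase.

*Step 4: the active indices in $U$ disappear.* Let $k>k_0$ belong to the phase. By Step 2, $w^{(k)}=0$ on $C$, and hence $M_{UU}w_U^{(k)}=-\mu_U^{(k)}$. If $\mathscr A^{(k-1)}\cap U$ is empty, then $w_U^{(k)}=0$, and $\mathscr A^{(k)}\cap U$ is empty too.

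Otherwise, let $\eta<\infty$ be the maximum of $\eta_i^{(k)}$ over $\mathscr A^{(k-1)}\cap U$, and put $v=\eta h-w_U^{(k)}$. Then $v\ge0$ on $\mathscr A^{(k-1)}\cap U$, and

$$
M_{UU}v=\eta M_{UU}h+\mu_U^{(k)}
$$

is nonnegative on the rest of $U$. By (2.1), $v\ge0$.

Consider $i\in U$ with $\eta_i^{(k)}\ge\eta$. From $v_i\ge0$ we get $x_i^{(k)}\le u_i$. If $i\notin\mathscr A^{(k-1)}$, then $\mu_i^{(k)}=0$. If $i\in\mathscr A^{(k-1)}$, then $v_i=0$, so $(M_{UU}v)_i\le0$ and $\mu_i^{(k)}\le0$. In both cases $i\notin\mathscr A^{(k)}$.

Thus the highest active position in the fixed ordering of $U$ drops in each iteration until no index of $U$ is active. It follows that $\mathscr A^{(k)}=C$ for all $k\ge k_0+m$ in the phase. Each phase therefore contains at most $m+1$ changes. □

Now let $\Sigma$ be of triangle type and $A\in\mathscr P(\Sigma)$. Label the corners of the triangle $1,2,3$. Let $V_t$ be the component that contains $t$ after the positive edges are deleted, and put

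$$
\alpha_t=\min\{(x,Ax)\mid x_t=1,\ x=0\text{ outside }V_t\}.
$$

The Schur complement of $A$ on $\{1,2,3\}$ has diagonal entries $\alpha_t$ and off-diagonal entries $a_{st}$. It is positive definite, so $\alpha_s\alpha_t>a_{st}^2$.

At most one of the three inequalities $\alpha_ta_{rs}\ge a_{rt}a_{st}$, where $\{r,s,t\}=\{1,2,3\}$, can fail. Indeed, multiplying two failed inequalities would contradict $\alpha_s\alpha_t>a_{st}^2$. We choose the labels such that

$$
\alpha_2a_{13}\ge a_{12}a_{23},\qquad \alpha_3a_{12}\ge a_{13}a_{23}. \tag{5.1}
$$

Put $V=V_1$, $W=V_2\cup V_3$ and $a=A_{W\{1\}}$. The only nonzero entries of $a$ are $a_{12}$ and $a_{13}$, and $A_{VW}=e_1a^{\mathrm T}$. The next lemma says that $a$ is a weak form of an $n$-step vector [15] for $A_{WW}$.

**Lemma 5.7.** *For $J\subseteq W$, let $\xi^J\in\mathbb R^W$ equal $A_{JJ}^{-1}a_J$ on $J$ and zero elsewhere. Then $\xi^J\ge0$ and $a-A_{WW}\xi^J\ge0$.*

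*Proof.* Eliminate $J'=J\setminus\{2,3\}$, on which the right-hand side vanishes. The remaining system on $J\cap\{2,3\}$ has diagonal entries $\alpha_t'\ge\alpha_t$ and right-hand sides $a_{1t}>0$. If it has one unknown, that unknown is positive. If it has two, its off-diagonal entry is $a_{23}$, and its solution is a positive multiple of

$$
(\alpha_3'a_{12}-a_{13}a_{23},\ \alpha_2'a_{13}-a_{12}a_{23}).
$$

This vector is nonnegative by (5.1). The eliminated components are nonnegative as well, because $A_{J'J'}$ is an M-matrix and its couplings to $2$ and $3$ are nonpositive. Hence $\xi^J\ge0$.

The residual $a-A_{WW}\xi^J$ vanishes on $J$. For $j\in W\setminus J$, block elimination gives

$$
(a-A_{WW}\xi^J)_j=\bigl(a_{jj}-A_{\{j\}J}A_{JJ}^{-1}A_{J\{j\}}\bigr)\,\xi_j^{J\cup\{j\}}\ge0.\qquad\square
$$

**Proposition 5.8.** *If $\Sigma$ is of triangle type and $A\in\mathscr P(\Sigma)$, then the PDASA with upper bounds only terminates within $n^3$ iterations.*

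*Proof.* Define

$$
\theta=(a,A_{WW}^{-1}a),\qquad M=A_{VV}-\theta e_1e_1^{\mathrm T},\qquad s_k=\theta x_1^{(k)}+(a,x_W^{(k)}).
$$

The matrix $M$ is the Schur complement of $A$ on $V$. It is positive definite with nonpositive off-diagonal entries, so it is an M-matrix. For $k\ge1$,

$$
Mx_V^{(k)}+\mu_V^{(k)}=b_V-s_ke_1. \tag{5.2}
$$

*Step 1: $s_k$ is nonincreasing for $k\ge1$.* Let $d=x^{(k)}-x^{(k+1)}$, $\delta=s_k-s_{k+1}$, and $\xi=\xi^J$ with $J=\mathscr I^{(k)}\cap W$. By (3.1) and Lemma 5.7,

$$
(a,d_W)=(a-A_{WW}\xi,\,d_W)+(\xi,(Ad)_W)-(\xi,a)\,d_1\ge-(\xi,a)\,d_1.
$$

Hence $\delta\ge(\theta-(\xi,a))\,d_1$. The number $(\xi,a)$ is the maximum of $2(a,y)-(y,A_{WW}y)$ over vectors $y$ supported in $J$, while $\theta$ is the unrestricted maximum. So $\theta-(\xi,a)\ge0$.

Suppose that $\delta<0$. Then $Md_V=(Ad)_V-\delta e_1$ is nonnegative on $\mathscr I^{(k)}\cap V$, and $d$ is nonnegative on $\mathscr A^{(k)}\cap V$. By (2.1), $d_1\ge0$. This gives $\delta\ge0$, a contradiction.

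*Step 2: counting the iterations.* By (5.2) and Lemma 5.6, the set $\mathscr A^{(k)}\cap V$ changes at most $(|V|+1)^2\le(n-1)^2$ times. These changes divide the iterations $k\ge0$ into intervals, the last of which is infinite.

On one such interval, fix the active variables of $V$ and eliminate its inactive variables. The iteration on $W$ is then the PDASA for a fixed problem with a positive definite matrix $A_{WW}-\gamma aa^{\mathrm T}$, where $\gamma\ge0$. The only edge of this matrix that can be positive is $\{2,3\}$, and this edge lies on no circuit. Thus Lemma 2.4 and Theorem 4.1 apply.

Consequently, if an interval starts at $k_1$ and contains $k=k_1+|W|+1$, then iterates $k$ and $k+1$ agree on $W$. They also agree on $V$, where they are determined by $x_W$ and the fixed active set. Hence iterate $k$ solves (1.1).

Take the first interval that is this long. At most $(n-1)^2$ intervals precede it, each with at most $|W|+1\le n$ elements. Therefore $k\le(n-1)^2n+n\le n^3$. □

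### 5.2 Construction of Cycles

An *obstruction* in $\Sigma$ consists of three vertex-disjoint trees $T_1,T_2,T_3$ contained in $\Sigma$, with roots $r_1,r_2,r_3$, and one edge of $\Sigma$ joining each pair of trees. The trees may be single vertices. Each joining edge determines a path between two roots, and we require that exactly one of these three paths is odd.

**Lemma 5.9.** *A connected sign pattern without an obstruction is balanced or of triangle type.*

*Proof.* Three vertices on an odd circuit divide it into three arcs, of which either one or three are odd. If only one is odd, we obtain an obstruction by taking these vertices as roots and one edge of each arc as a joining edge.

Suppose that an odd circuit has at least four vertices, and divide it into four arcs. At least one arc is even. Merging two adjacent arcs among the other three leaves three arcs, exactly one of which is odd. Hence, in the absence of obstructions, every odd circuit is a triangle with three positive edges.

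Suppose that the pattern is not balanced, and let $\{1,2,3\}$ be such a triangle. Assume that there is a further positive edge. Among the endpoints of all further positive edges, choose one, $v$, closest to the triangle, and let $\{v,w\}$ be the corresponding edge. A shortest path from the triangle to $v$, starting at $1$ say, has only negative edges. By the choice of $v$, the vertex $w$ lies neither on this path nor in the triangle.

Let $T_1$ be this path extended by $\{v,w\}$, with root $w$, and let $T_2=\{2\}$ and $T_3=\{3\}$. With the triangle edges as joining edges, only the path from $2$ to $3$ is odd. This is an obstruction, so all other edges must be negative.

Finally, a negative path between two corners would form, together with the edge between them, a circuit with exactly one positive edge. This is excluded. Deleting the three positive edges therefore leaves three components. □

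**Lemma 5.10.** *If $\Sigma$ contains an obstruction, then the conclusion of Theorem 5.3 (iii) holds.*

*Proof.* Number the trees such that the odd path joins $r_1$ and $r_3$. For $i\in T_t$, put $\sigma_i=1$ if the path in $T_t$ from $r_t$ to $i$ is even, and $\sigma_i=-1$ otherwise. Let $\{i_{st},j_{st}\}$ be the edge joining $T_s$ and $T_t$. With $\hat A$ from Example 5.1, define

$$
\begin{aligned}
Q(x)&=\sum_{t=1}^3\hat a_{tt}x_{r_t}^2+2\sum_{s<t}\hat a_{st}\,\sigma_{i_{st}}\sigma_{j_{st}}\,x_{i_{st}}x_{j_{st}}+\sum_{i\notin T_1\cup T_2\cup T_3}x_i^2,\\
P(x)&=\sum_{t=1}^3\ \sum_{\{i,j\}\text{ edge of }T_t}(\sigma_ix_i-\sigma_jx_j)^2.
\end{aligned}
$$

For $\tau>0$, let $A_\tau$ be the symmetric matrix of $Q+\tau P$. Its entries on tree edges have the signs prescribed by $\Sigma$. The same holds on the joining edges, since $\hat a_{st}>0$ precisely when the path from $r_s$ to $r_t$ is odd. All other off-diagonal entries vanish.

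Put $R=\{r_1,r_2,r_3\}$. If $P(x)=0$, then $\sigma_ix_i=x_{r_t}$ on $T_t$, and so

$$
Q(x)=(x_R,\hat Ax_R)+\sum_{i\notin T_1\cup T_2\cup T_3}x_i^2.
$$

Thus $Q$ is positive definite on the kernel of $P$. By compactness of the unit sphere, $A_\tau$ is positive definite for all $\tau$ beyond some $\tau_0$.

The Schur complement $S_\tau$ of $A_\tau$ on $R$ satisfies

$$
(y,S_\tau y)=\min\{Q(x)+\tau P(x)\mid x_R=y\}\le(y,\hat Ay).
$$

As $\tau\to\infty$, the minimizers stay bounded and their accumulation points satisfy $P=0$. It follows that $S_\tau\to\hat A$.

Fix a large $\tau$, and put sufficiently small entries of the prescribed signs on the unused edges of $\Sigma$. This yields $A\in\mathscr P(\Sigma)$ whose Schur complement on $R$ is as close to $\hat A$ as we wish. Set $b=\hat b$ and $u=0$ on $R$, and set $b=0$ and $u=\infty$ elsewhere. On $R$, the PDASA coincides with the PDASA for this Schur complement, so it has the cycle of Example 5.1.

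Finally, replace the infinite upper bounds by finite ones that exceed all values attained in the cycle. All sign tests along the cycle are then strict, which proves persistence. □

### 5.3 Proof of the Classification

*Proof of Theorem 5.3.* Part (i) follows from Lemma 2.4 and Theorem 4.1.

The PDASA acts independently on the connected components. The upper bound in (ii) therefore follows from (i) and Proposition 5.8. For the last claim of (ii), place Example 5.2 on a positive triangle. Give all other indices the data $a_{ii}=1$, $b_i=0$ and $u_i=\infty$, and put small entries of the prescribed signs on all other edges. Then $N=3$, and the run of five iterations persists.

Part (iii) follows from Lemmas 5.9 and 5.10. □

*Proof of Corollary 5.4.* Every sign pattern on a forest is balanced, so Theorem 5.3 (i) applies. Each linear system can be solved with $O(n)$ operations by eliminating leaves. If the graph contains a circuit, mark one edge of that circuit positive and all other edges negative. Its component is then neither balanced nor of triangle type, and Theorem 5.3 (iii) gives a cycle. □

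*Proof of Corollary 5.5.* Sufficiency follows from Lemma 2.4 and Theorem 4.1. Suppose that $\Sigma$ is not balanced. In case (iii) of Theorem 5.3, there is already a cycle with upper bounds only.

In case (ii), substitute $-x_i$ for $x_i$ at one corner of a positive triangle. In the new pattern this triangle has exactly one positive edge, so it is an obstruction. Lemma 5.10 provides a cycle. Undoing the substitution gives a cycle for a matrix in $\mathscr P(\Sigma)$, with a lower bound at index $i$ and upper bounds elsewhere. In both cases each variable has only one finite bound, so the cycle exists for every $c>0$. □

## 6 Conclusion

For $H_+$-matrices, the undamped PDASA needs at most one more iteration than there are finite bounds, provided that (4.1) holds. The proof uses neither monotone iterates nor a merit function. It shows that, until the solution is reached, some bound changes its status for the last time in every iteration.

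For symmetric positive definite matrices and upper bounds, this leads to a complete description of the patterns that exclude cycling. The sparsity graphs are the forests, and the sign patterns are those whose components are balanced or of triangle type. With general bounds and $c\ge\max_i a_{ii}$, exactly the balanced patterns remain.

Some questions are left open. We do not claim that the bound $n^3$ for the triangle type has the correct order. The classification concerns patterns, so an individual matrix with a pattern from Theorem 5.3 (iii) may still give global convergence, for instance if it is an $H_+$-matrix. Finally, Theorem 4.1 allows nonsymmetric matrices, but we have not classified nonsymmetric patterns.

## References

[1] I. Ben Gharbia; J. C. Gilbert. "Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix". *Mathematical Programming* 134 (2012), pp. 349–364.

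[2] A. Berman; R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. Philadelphia: SIAM, 1994.

[3] O. Bokanowski; S. Maroso; H. Zidani. "Some convergence results for Howard's algorithm". *SIAM Journal on Numerical Analysis* 47 (2009), pp. 3001–3026.

[4] F. E. Curtis; Z. Han; D. P. Robinson. "A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization". *Computational Optimization and Applications* 60 (2015), pp. 311–341.

[5] F. Harary. "On the notion of balance of a signed graph". *Michigan Mathematical Journal* 2 (1953), pp. 143–146.

[6] M. Hintermüller; K. Ito; K. Kunisch. "The primal-dual active set strategy as a semismooth Newton method". *SIAM Journal on Optimization* 13.3 (2002), pp. 865–888.

[7] P. Hungerländer. *Algorithms for Convex Quadratic Programming*. 2014. arXiv: 1409.5222.

[8] K. Ito; K. Kunisch. "The primal-dual active set method for nonlinear optimal control problems with bilateral constraints". *SIAM Journal on Control and Optimization* 43.1 (2004), pp. 357–376.

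[9] C. Kanzow. "Inexact semismooth Newton methods for large-scale complementarity problems". *Optimization Methods and Software* 19 (2004), pp. 309–325.

[10] T. Kärkkäinen; K. Kunisch; P. Tarvainen. "Augmented Lagrangian active set methods for obstacle problems". *Journal of Optimization Theory and Applications* 119 (2003), pp. 499–533.

[11] K. Kunisch; F. Rendl. "An infeasible active set method for quadratic problems with simple bounds". *SIAM Journal on Optimization* 14 (2003), pp. 35–52.

[12] L. Lehmann; M. Radons; S. M. Rump; C. Strohm. *Sign controlled solvers for the absolute value equation with an application to support vector machines*. 2017. arXiv: 1707.09174.

[13] J. M. Ortega; W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. New York: Academic Press, 1970.

[14] J.-S. Pang. "Hidden Z-matrices with positive principal minors". *Linear Algebra and its Applications* 23 (1979), pp. 201–215.

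[15] J.-S. Pang; R. Chandrasekaran. "Linear complementarity problems solvable by a polynomially bounded pivoting algorithm". *Mathematical Programming Study* 25 (1985), pp. 13–27.

[16] J.-S. Pang; S. Han. "Some strongly polynomially solvable convex quadratic programs with bounded variables". *SIAM Journal on Optimization* 33 (2023), pp. 899–920.

[17] I. P. A. Papadopoulos; M. Hintermüller. *Mesh-dependent iteration count growth in primal-dual active set strategies*. 2026. arXiv: 2607.26622.

[18] H. Rickmann; E. Herberg; R. Herzog. "Global convergence of semismooth Newton methods for quadratic problems". *GAMM Archive for Students* 7.1 (2025), pp. 14–30. DOI: 10.14464/gammas.v7i1.810.
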